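\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}[teo]{Corollary}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathsf{d}_2}
\newcommand{\Ra}{\mathsf{R}_\alpha}
\newcommand{\Rh}{\widehat{\mathsf{R}}}
\newcommand{\Bias}{\mathsf{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{Goodness--of--Fit with a Tolerance under an Arbitrary Unknown Design:\\ Finite Sample Validity and Exact Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times\mathbb{R}$, with regression function $f$, and ask whether $\dd=\int(f-f_0)^2\,\mathrm{d}G$ exceeds a tolerance $\tau\geqslant0$. The law $G$ of $X$ is unknown and arbitrary, and the errors may be heteroskedastic. Given only a known bound on $\Exp[(Y-f_0(X))^2\,|\,X]$, we construct a test whose level is guaranteed at every sample size.

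Suppose that $f-f_0$ lies in a H\"older ball of order $s<d/4$. For large $n$, uniformly over $\tau$ between $0$ and a positive constant, the smallest excess $\dd-\tau$ that any test can detect is of order
\[
\min\Big\{\big(\bar\tau/(n\ell)\big)^{2s/(2s+d)},\ (n\ell)^{-2s/d}\Big\},
\qquad \bar\tau=\max(\tau,n^{-1/2}),\quad \ell=1+\log(\bar\tau\sqrt n).
\]
Our test attains this rate. A version that does not use $s$ attains it for $\tau\geqslant n^{-1/2}\log^3n$, and loses at most a factor $\log n$ for smaller $\tau$. For every $s>0$ and every $d$, we also show that the minimax root mean squared error for $\dd$ is of exact order $n^{-1/2}+(n\log n)^{-2s/d}$. For bounded responses the same holds for the residual variance.

\medskip
\noindent\emph{Keywords:} Nonparametric regression; Unknown design; Tolerant testing; Separation rates; Quadratic functional; Residual variance; Adaptive test.
\end{abstract}

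\section{Introduction}\label{sec:intro}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$. Write $G$ for the law of $X$ and $f(x)=\Exp(Y\,|\,X=x)$. The lack of fit of a given function $f_0$ is measured by
\[
\dd=\int (f-f_0)^2\,\mathrm{d}G ,
\]
which is the excess prediction risk of $f_0$. We study the problem
\begin{equation}\label{eq:problem}
\mathsf{H}_0:\ \dd\leqslant\tau\qquad\text{against}\qquad \mathsf{H}_1:\ \dd\geqslant\tau+\Delta .
\end{equation}
For $\tau=0$ this is the usual goodness--of--fit problem. For $\tau>0$ it asks whether $f_0$ is good enough, and for $\tau$ of order one it amounts to estimating $\dd$.

Brutti \cite{Brutti} treats the case $\tau=0$ by aggregating unbiased U--statistics built on warped wavelets, following \cite{BHL,FL}. His construction requires $G$ to be known, with a density bounded above and below. He identifies the knowledge of $G$ as the main weakness of the method. In line with Robins and van der Vaart \cite{RvdV}, he suggests replacing it by a sufficiently strong smoothness condition on $G$. Here we impose no condition on $G$ and determine what this costs.

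When $G$ is known, the rates are classical. Over a H\"older ball of order $s$ on $[0,1]^d$, the smallest detectable $\Delta$ at $\tau=0$ is of order $n^{-4s/(4s+d)}$, and $\dd$ can be estimated with error $n^{-1/2}+n^{-4s/(4s+d)}$; see \cite{BR,IS,ISap,RvdV}. For $s<d/4$, therefore, a tolerance does not slow the rate.

Results for unknown $G$ mostly assume a density bounded above and below. Guerre and Lavergne \cite{GL} obtain optimal tests for $s>d/4$. Robins, Li, Tchetgen and van der Vaart \cite{RLTV} and Mukherjee and Sen \cite{MS} recover the known--design rates when the density is smooth enough. Without smoothness of the density, the estimators of Newey and Robins \cite{NR} reach $n^{-1/2}+n^{-2s/d}$ up to logarithms. Nearest neighbour statistics need fewer conditions on $G$, but their guarantees are for Lipschitz $f$ \cite{LCL,DGLW}. If the conditional variance is constant, faster rates are possible \cite{SGWH,AL,DMRW}; we do not make that assumption.

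We show that, for arbitrary unknown $G$ and $s<d/4$, the minimax value of $\Delta$ does depend on the tolerance. It is of order $n^{-3s/(2s+d)}$ for $\tau\leqslant n^{-1/2}$. It then increases with $\tau$, and levels off at $(n\log n)^{-2s/d}$. Our upper and lower bounds agree up to constants along the whole curve. They also yield the exact minimax rate for estimating $\dd$, for all $s$ and $d$. We know of no earlier determination of this curve or of this rate. The level of our test requires no smoothness of $f$.

The closest results concern discrete distributions. The two ends of our curve correspond to closeness testing \cite{CDVV} and to the $n\log n$ effective sample size found by Valiant and Valiant \cite{VV}; see also \cite{JVHW,WY}. Canonne, Jain, Kamath and Li \cite{CJKL} study the transition between the two for the total variation distance. Our lower bound adapts the moment matching and the masking by heavy atoms used in these works.

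The upper bound needs something else. Discrete estimators apply a scalar polynomial to each cell count, and binning cannot exploit smoothness $s>1$. Local polynomials can, but their Gram matrices are unknown and may be arbitrarily ill conditioned. Kong and Valiant \cite{KV} approximate the inverse covariance of a linear model by polynomials, under moment conditions on the covariates that fail here. We use a second order stochastic recursion, a discrete wave equation, and invert no matrix. Such recursions are familiar from accelerated iterative regularization \cite{Hanke,FB}. We run ours until its variance is large, because only its mean has to be accurate, and then average the variance away over about $\sqrt n$ independent groups.

Section~\ref{sec:test} describes the test. Its level and power are given in Section~\ref{sec:power}, the separation rates in Section~\ref{sec:rates}, and the estimation rate in Section~\ref{sec:estim}. Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:proofs} contains the proofs.

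\section{A Goodness--of--Fit Test}\label{sec:test}

Our standing assumption is that $\Exp[(Y-f_0(X))^2\,|\,X]\leqslant M^2$ almost surely, with $M$ known. Replacing $Y$ by $(Y-f_0(X))/M$, we take $f_0=0$ and $M=1$ from now on. The model $\cP$ thus consists of all laws with
\begin{equation}\label{eq:model}
\Exp(Y^2\,|\,X)\leqslant1\quad\text{almost surely},
\end{equation}
and $\dd=\|f\|^2\leqslant1$, where $\|\cdot\|$ is the norm of $\mathsf{L}^2(G)$. Euclidean norms are written $|\cdot|$. Until Section~\ref{sec:rates}, $X$ may take values in any measurable space.

An estimator of $\dd$ is specified by an integer $m\geqslant1$ and a \emph{feature map} $\varphi$. This is a measurable map into a Euclidean space with $|\varphi(x)|\leqslant1$ for all $x$. No orthogonality is required.

\paragraph{One group.} Take $N$ observations. If $N<64m$, set $T=0$. Otherwise let
\[
q=\big\lceil\sqrt{N/m}\,\big\rceil,\qquad L=\lfloor N/(2q)\rfloor .
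\]
Split the first $(L-1)q$ observations into batches $I_0,\dots,I_{L-2}$ of size $q$, and let $I$ index the others. Starting from $\theta_{-1}=\theta_0=0$, compute
\begin{equation}\label{eq:wave}
\theta_{t+1}=2\theta_t-\theta_{t-1}+\frac1q\sum_{i\in I_t}\big\{Y_i-\theta_t^\top\varphi(X_i)\big\}\varphi(X_i),\qquad 0\leqslant t\leqslant L-2 .
\end{equation}
With $S=\sum_{l=1}^Ll^2$ and $\pi_t=(L-t)^2/S$, put
\[
\bar\theta=\sum_{t=0}^{L-1}\pi_t\theta_t,\qquad T=\frac1{\#I}\sum_{i\in I}Y_i\,\bar\theta^\top\varphi(X_i).
\]
The bias of $T$ is comparable to that of ridge regression with penalty $L^{-2}\asymp1/(Nm)$. Increasing $m$ thus acts like multiplying the sample size by $m$. The price is a factor $\mathrm{e}^{m}$ in the variance.

\paragraph{Averaging over groups.} Fix a partition of the design space into at most $\sqrt n$ measurable sets, called \emph{blocks}. If a block $Q$ contains $n_Q$ of the $X_i$, divide these observations, in the order of their indices, into $\lceil n_Q/\sqrt n\,\rceil$ groups whose sizes differ by at most one. There are at most $2\sqrt n$ groups in all, each of size at most $2\sqrt n$. If group $g$ has size $N_g$ and statistic $T_g$, define
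\[
\Rh=\sum_g\frac{N_g}{n}\,T_g .
\]

\paragraph{The test.} Let $\{(m_k,\varphi_k)\}_{k\in\cK}$ be a finite collection, with estimators $\Rh_k$. Choose $\alpha_k>0$ with $\sum_k\alpha_k\leqslant\alpha<1$, and set
\begin{equation}\label{eq:stat}
\Ra=\max_{k\in\cK}\Big\{\Rh_k-\frac{56\,\mathrm{e}^{m_k}}{\alpha_k\sqrt n}\Big\}.
\end{equation}
We reject $\mathsf{H}_0$ in \eqref{eq:problem} when $\Ra>\tau$. Maximizing penalized estimators that are biased downwards is the device of \cite{LM,BHL,FL}.

\subsection{Level and Power of the Test}\label{sec:power}

The power is governed by the approximation error
\begin{equation}\label{eq:bias}
\Bias_k=\min_{(\theta_Q)}\Big\{\sum_Q\int_Q\big(f-\theta_Q^\top\varphi_k\big)^2\,\mathrm{d}G+\frac{2400}{m_k\sqrt n}\max_Q|\theta_Q|^2\Big\},
\end{equation}
where one vector $\theta_Q$ is chosen for each block.

\begin{teo}\label{teo:power}
There is an absolute constant $C$ such that the following hold for every $n$, every law in $\cP$ and every $\beta\in(0,1)$.
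\begin{enumerate}
\item[(a)] $\Prob\{\Ra>\dd\}\leqslant\alpha$. In particular, the test has level $\alpha$ for every $\tau\geqslant0$.
\item[(b)] For each $k\in\cK$, with probability at least $1-\beta$,
\[
\Ra\geqslant\max\Big\{\tfrac12(\dd-\Bias_k),\ \dd-\tfrac32\Bias_k\Big\}-\frac{C\,\mathrm{e}^{m_k}}{\sqrt n}\Big(\frac1{\alpha_k}+\frac1\beta\Big).
\]
\item[(c)] For each $k\in\cK$, $\ \Exp(\Rh_k-\dd)^2\leqslant C\,(\Bias_k^2+\mathrm{e}^{2m_k}/n)$.
\end{enumerate}
\end{teo}

The variance of $\Rh_k$ need not be of order $\mathrm{e}^{m_k}/n$. Part (a) holds because any excess variance comes with a downward bias that offsets it.

\subsection{Uniform Separation Rates}\label{sec:rates}

Now let $X\in[0,1]^d$ and $n\geqslant3$. The ball $\cH^s(R)$ consists of the functions whose partial derivatives up to order $\lceil s\rceil-1$ are bounded by $R$, those of the highest order being H\"older with exponent $s+1-\lceil s\rceil$ and constant $R$. Let $\cP(s,R)$ be the set of laws in $\cP$ with $f\in\cH^s(R)$. This places no restriction on $G$.

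As blocks we take the dyadic cubes of side $2^{-j_0}$, where $j_0$ is the largest integer with $2^{j_0d}\leqslant\sqrt n$. For $J>j_0$, the feature map $\varphi^{J}$ has the coordinates
\[
\sqrt{w_j/D}\;\big(2^j(x-x_{Q'})\big)^{\kappa}\,\mathbf{1}_{Q'}(x).
\]
Here $j_0\leqslant j\leqslant J$, the set $Q'$ ranges over the dyadic cubes of side $2^{-j}$, and $x_{Q'}$ is its lowest corner. The exponent $\kappa$ ranges over the $D$ multi--indices of order at most $d/4$. The weights are $w_{j_0}=1/2$ and $w_j=1/\{4(J-j+1)^2\}$ for $j>j_0$, so that $|\varphi^J|\leqslant1$.

Let $J_m$ be the smallest integer with $2^{J_md}\geqslant nm$. The \emph{full collection} is indexed by $k=(m,i)$, with $1\leqslant m\leqslant\lceil\log n\rceil$ and $0\leqslant i\leqslant\lceil2\log_2n\rceil$, and is given by
\[
m_k=m,\qquad \varphi_k=\varphi^{J_m+i},\qquad \alpha_k=\frac{\alpha}{3m^2(i+1)^2}.
\]
It does not depend on $s$, $R$ or $\tau$. Finally, put $\bar\tau=\max(\tau,n^{-1/2})$, $\ell=1+\log(\bar\tau\sqrt n)$ and
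\begin{equation}\label{eq:rate}
\Delta_n(\tau)=\min\Big\{\Big(\frac{\bar\tau}{n\ell}\Big)^{\frac{2s}{2s+d}},\ (n\ell)^{-\frac{2s}{d}}\Big\}.
\end{equation}

\begin{teo}\label{teo:upper}
Let $0<s<d/4$, $R>0$ and $\alpha,\beta\in(0,1)$. There is $C=C(s,d,R,\alpha,\beta)$ such that
\[
\Prob\{\Ra\leqslant\tau\}\leqslant\beta\quad\text{for every law in $\cP(s,R)$ with}\quad\dd\geqslant\tau+C\Delta_n(\tau),
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $0\leqslant\tau\leqslant1$, and $\Ra$ uses a single suitable pair $(m,i)$, depending on $n,s,d,\tau$, with $\alpha_k=\alpha$;
\item[(ii)] $n^{-1/2}\log^3n\leqslant\tau\leqslant1$, and $\Ra$ uses the full collection.
\end{enumerate}
For smaller $\tau$, the full collection has the same property with $C\log n$ in place of $C$.
\end{teo}

No test does better, even if the response is binary and the null hypothesis is restricted to smooth functions.

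\begin{teo}\label{teo:lower}
Let $0<s<d/4$, $R>0$ and $\alpha+\beta<1$. There are positive constants $c,\tau_0,n_0$, depending only on $s,d,R,\alpha,\beta$, with the following property. For $n\geqslant n_0$ and $0\leqslant\tau\leqslant\tau_0$, no test has both level $\alpha$ on the laws in $\cP(s,R)$ with $\dd\leqslant\tau$, and Type II error at most $\beta$ on those with $\dd\geqslant\tau+c\,\Delta_n(\tau)$. This remains true if $Y$ is known to take values in $\{-1,1\}$.
\end{teo}

\begin{remark}
If $G$ is known, one may orthonormalize a space of piecewise polynomials of dimension $K$ in $\mathsf{L}^2(G)$. The projection U--statistic then has bias $O(K^{-2s/d})$ and variance $O(1/n+K/n^2)$, whatever $G$ is. For $s<d/4$ this gives separation $n^{-4s/(4s+d)}$ at every tolerance. Not knowing $G$ therefore costs a power of $n$ for every $\tau\leqslant\tau_0$.

For example, take Lipschitz functions in dimension $8$. The known--design rate is $n^{-1/3}$. With an unknown design it becomes $n^{-3/10}$ for $\tau=0$, and $(n\log n)^{-1/4}$ for fixed $\tau\in(0,\tau_0]$.
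\end{remark}

\subsection{Estimating the Distance}\label{sec:estim}

\begin{cor}\label{cor:estim}
Fix $s>0$, $d\geqslant1$ and $R>0$, and let $\varepsilon_n=n^{-1/2}+(n\log n)^{-2s/d}$. As $n\to\infty$,
\[
\inf_{\widehat{\mathsf{d}}}\ \sup_{\cP(s,R)}\big\{\Exp(\widehat{\mathsf{d}}-\dd)^2\big\}^{1/2}\asymp\varepsilon_n .
\]
The same rate is minimax for the residual variance $\Exp\Var(Y\,|\,X)$ over the laws in $\cP(s,R)$ with $|Y|\leqslant1$. Moreover, with the full collection, every law in $\cP(s,R)$ satisfies
\[
\Prob\{0\leqslant\dd-\Ra\leqslant C\varepsilon_n\}\geqslant1-\alpha-\beta,\qquad C=C(s,d,R,\alpha,\beta).
\]
\end{cor}

Thus one lower confidence bound, valid on all of $\cP$, attains the optimal rate in probability for every $s$.

\section{Discussion}\label{sec:disc}

Apart from the bound $M$, the test needs no information on the design or on the errors. Its critical values are explicit and require no resampling. We have not tried to optimize the constants, and they are too conservative for moderate samples.

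The separation rates are determined only for $s<d/4$. For $s\geqslant d/4$, Corollary~\ref{cor:estim} gives separation $n^{-1/2}$ at every tolerance. This is the right order for estimation, but we do not claim that it is optimal for small $\tau$. When $\tau<n^{-1/2}\log^3n$, we bound the cost of not knowing $s$ only by $\log n$. Spokoiny's results \cite{Spok} suggest that the true cost at $\tau=0$ is a power of $\log\log n$.

The designs in the lower bound are atomic. The regression functions used there are constant near the atoms, so each atom can be replaced by a uniform law on a small cube. Assuming that $G$ has a density therefore changes nothing. These densities are not bounded uniformly in $n$, and our lower bounds do not cover classes of densities with fixed upper and lower bounds.

\section{Proofs for Section~\ref{sec:test}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{teo:power}}

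The analysis of a single group is contained in the following lemma, proved in Section~\ref{sec:group}.

\begin{lem}\label{lem:group}
Let $T$ be computed from $N\geqslant64m$ independent observations from a law in $\cP$. Put $A=\Exp T$ and $B=\|f\|^2-A$. Then $A,B\geqslant0$, and
\[
B\leqslant\min_\theta\Big\{\|f-\theta^\top\varphi\|^2+\frac{1200}{Nm}|\theta|^2\Big\},\qquad
\Var T\leqslant18\,\mathrm{e}^m\Big\{\frac1N+\min(B,6A)\Big\}.
\]
\end{lem}

Fix $k$ and drop it from $m_k$, $\varphi_k$, $\Rh_k$ and $\Bias_k$. Let $\cG$ be the $\sigma$--field that records the block of each $X_i$. Given $\cG$, the groups are independent. A group in block $Q$ is a sample from the conditional law given $X\in Q$, which belongs to $\cP$. Write $\|\cdot\|_Q$ for the norm of $\mathsf{L}^2(G(\cdot\,|\,Q))$, and put
\[
\bar D=\sum_Q\frac{n_Q}{n}\|f\|_Q^2,\qquad \bar A=\Exp(\Rh\,|\,\cG),\qquad\bar B=\bar D-\bar A .
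\]
The variable $\bar D$ is an average of $n$ independent variables in $[0,1]$ with mean $\dd$, so $\Var\bar D\leqslant1/(4n)$. Since $N_g/n\leqslant2/\sqrt n$, Lemma~\ref{lem:group} gives $\bar A,\bar B\geqslant0$ and
\begin{equation}\label{eq:var}
\Var(\Rh\,|\,\cG)\leqslant18\,\mathrm{e}^m\Big\{\frac1n+\frac{2\min(\bar B,6\bar A)}{\sqrt n}\Big\}.
\end{equation}

\subsubsection{Control of the level}

Let $y\geqslant1$. The square $(\bar B+y/\sqrt n)^2$ is at least $y^2/n$, and also at least $4\bar By/\sqrt n$. By Chebyshev's inequality and \eqref{eq:var},
\[
\Prob\big\{\Rh>\bar D+y/\sqrt n\ \big|\ \cG\big\}\leqslant\frac{\Var(\Rh\,|\,\cG)}{(\bar B+y/\sqrt n)^2}\leqslant18\,\mathrm{e}^m\Big(\frac1{y^2}+\frac1{2y}\Big)\leqslant\frac{27\,\mathrm{e}^m}{y}.
\]
Also $\Prob\{\bar D>\dd+y/\sqrt n\}\leqslant1/(4y^2)$. Hence $\Prob\{\Rh>\dd+2y/\sqrt n\}\leqslant28\,\mathrm{e}^m/y$. Taking $y=28\,\mathrm{e}^m/\alpha_k$ and summing over $k$ proves (a).

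\subsubsection{Control of $\bar B$}

Let $(\theta_Q)$ attain the minimum in \eqref{eq:bias}. There are at most $2\sqrt n$ groups, and the bias of each is at most one. Applying Lemma~\ref{lem:group} to the groups of size at least $64m$, we get
\[
\bar B\leqslant\sum_Q\frac{n_Q}{n}\min\big(1,\|f-\theta_Q^\top\varphi\|_Q^2\big)+2\sqrt n\,\frac{1200\max_Q|\theta_Q|^2}{nm}+2\sqrt n\,\frac{64m}{n}.
\]
The first sum is again an average of $n$ independent variables in $[0,1]$. Therefore
\begin{equation}\label{eq:Bbar}
\bar B\leqslant\Bias+128m/\sqrt n+Z,\qquad\text{where }\Exp Z=0\text{ and }\Var Z\leqslant1/(4n).
\end{equation}

\subsubsection{Conclusion}

By Chebyshev's inequality, with probability at least $1-\beta$, both $|\bar D-\dd|$ and $|Z|$ are at most $(\beta n)^{-1/2}$, and
\[
\bar A-\Rh\leqslant\big\{3\Var(\Rh\,|\,\cG)/\beta\big\}^{1/2}\leqslant\tfrac12\min(\bar A,\bar B)+\frac{C\mathrm{e}^m}{\beta\sqrt n}.
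\]
The last step uses \eqref{eq:var} and $\sqrt{uv}\leqslant(u+v)/2$. Now
\[
\bar A-\tfrac12\min(\bar A,\bar B)=\max\big\{\tfrac12(\bar D-\bar B),\ \bar D-\tfrac32\bar B\big\},
\]
so (b) follows from \eqref{eq:Bbar} and \eqref{eq:stat}. For (c), write $\Rh-\dd=(\Rh-\bar A)-\bar B+(\bar D-\dd)$. By \eqref{eq:Bbar}, $\Exp\bar B^2\leqslant C(\Bias^2+m^2/n)$. By \eqref{eq:var}, $\Exp(\Rh-\bar A)^2\leqslant C(\mathrm{e}^{2m}/n+\Exp\bar B^2)$. \qed

\subsection{Proof of Theorem~\ref{teo:upper}}\label{sec:proofupper}

Put $r=s/d$. The symbol $\lesssim$ hides constants depending only on $s,d,R,\alpha,\beta$. Note that
\begin{equation}\label{eq:K0}
\Delta_n(\tau)=K_0^{-2r},\qquad\text{where}\quad K_0=\max\big\{n\ell,\ (n\ell/\bar\tau)^{1/(1+2r)}\big\}.
\end{equation}

\subsubsection{Upper bound for $\Bias_k$}

\begin{lem}\label{lem:approx}
Let $s\leqslant d/4$ and $f\in\cH^s(R)$. Let $m_k=m$ and $\varphi_k=\varphi^J$, with $K=2^{Jd}\geqslant n$. For every $\epsilon\in[0,1]$,
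\[
\Bias_k\leqslant(1-\epsilon)\,\dd+C(d)R^2K^{-2r}\Big(\epsilon+\frac{\epsilon^2K}{nm}\Big).
\]
\end{lem}

\begin{proof}
On each dyadic cube of side $2^{-j}$, let $f_j$ be the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at the lowest corner. Then $\sup|f-f_j|\leqslant CR\,2^{-js}$, where $C$ denotes constants depending only on $d$. Write $f_J=f_{j_0}+\sum_{j_0<j\leqslant J}(f_j-f_{j-1})$.

All norms on the polynomials of degree at most $d/4$ are equivalent. Hence, on a cube of side $2^{-j}$, the coefficients of $f_j-f_{j-1}$ in the rescaled monomials are at most $CR\,2^{-js}$. Those of $f_{j_0}$ are at most $CR$. On each block $Q$ we thus have $f_J=\theta_Q^\top\varphi^J$, with
\[
|\theta_Q|^2\leqslant CR^2\Big\{1+\sum_{j_0<j\leqslant J}(J-j+1)^2\,2^{(j-j_0)d-2js}\Big\}\leqslant CR^2\,\frac{K^{1-2r}}{\sqrt n}.
\]
Here we used $d-2s\geqslant d/2$, $2^{j_0d}>2^{-d}\sqrt n$ and $K^{1-2r}\geqslant\sqrt n$. Insert $\epsilon\theta_Q$ in \eqref{eq:bias}, and use the convexity bound $\|f-\epsilon f_J\|^2\leqslant(1-\epsilon)\dd+\epsilon\|f-f_J\|^2$.
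\end{proof}

\subsubsection{Separation rates}

Take $m=\lceil(1-4r)\ell/8\rceil$. Then $m\asymp\ell$, $m\leqslant\min(\ell,\lceil\log n\rceil)$ and
\begin{equation}\label{eq:em}
m^2\mathrm{e}^m\leqslant\mathrm{e}^{2m}\leqslant\mathrm{e}^3(\bar\tau\sqrt n)^{(1-4r)/4}.
\end{equation}

\emph{Case $K_0=n\ell$.} Take $i=0$. Lemma~\ref{lem:approx} with $\epsilon=1$ gives $\Bias_k\lesssim\Delta_n(\tau)$. By \eqref{eq:em}, for either collection, the last term in Theorem~\ref{teo:power}(b) is
\[
\lesssim n^{(1-4r)/8-1/2}\lesssim(n\log n)^{-2r}\lesssim\Delta_n(\tau).
\]
So for every law in $\cP(s,R)$, with probability at least $1-\beta$,
\begin{equation}\label{eq:caseB}
\dd-\Ra\lesssim\Delta_n(\tau),
\end{equation}
which proves the claim in this case.

\emph{Case $K_0>n\ell$.} Now $n\ell K_0^{-1-2r}=\bar\tau$ and $nm<K_0\leqslant n^{3/2}\ell$. There is therefore an admissible $i$ for which $K=2^{(J_m+i)d}$ lies in $[K_0,2^dK_0]$. Apply Lemma~\ref{lem:approx} with $\epsilon=nm/K$. If $\dd\geqslant C'\Delta_n(\tau)$ and $C'$ is large, then
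\[
\dd-\Bias_k\geqslant\epsilon\big\{\dd-2C(d)R^2K^{-2r}\big\}\geqslant\tfrac12\epsilon\,\dd\gtrsim C'\,n\ell K_0^{-1-2r}=C'\bar\tau .
\]
In case (i), \eqref{eq:em} shows that the last term in Theorem~\ref{teo:power}(b) is $\lesssim\bar\tau$. In case (ii) it is $\lesssim n^{-1/2}(\bar\tau\sqrt n)^{1/4}\log^2n\lesssim\bar\tau$. For $C'$ large, it follows that $\Ra>\bar\tau\geqslant\tau$ with probability at least $1-\beta$.

Finally, let $\tau<\tau'=n^{-1/2}\log^3n$. We may assume that $n$ is large, since otherwise the alternative is empty for large $C$. Apply (ii) at $\tau'$. As $2r/(1+2r)<1/3$, we have $\tau'+\Delta_n(\tau')\lesssim\Delta_n(0)\log n\lesssim\Delta_n(\tau)\log n$. This gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{teo:lower}}

We construct two priors on atomic designs. The masses of the atoms have the same law under both. The priors differ in which atoms carry a nonzero value of $f$.

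\subsubsection{The priors}

Let $\eta=(1-\alpha-\beta)/3$, and let $\delta\leqslant1/384$ be a small positive constant. With $K_0$ from \eqref{eq:K0}, put
\[
x_0=\frac{\delta n}{K_0},\qquad K=\Big\lceil\frac{4n}{x_0}\Big\rceil,\qquad\gamma=c_0K^{-r},\qquad L=\lceil2\ell\rceil,\qquad a=\frac1{64L},\qquad b=\frac L{16}.
\]
The constant $c_0=c_0(s,d,R)\in(0,1]$ is chosen as follows. Take $K$ points $u_1,\dots,u_K$ of a grid in $[0,1/2]^d$ with spacing of order $K^{-1/d}$, and let $u_0=(1,\dots,1)$. Place disjoint smooth bumps around these points, each constant near its centre. For $c_0$ small, any values with $|f(u_0)|\leqslant c_0$ and $|f(u_j)|\leqslant\gamma$ for $j\geqslant1$ are then taken by some $f\in\cH^s(R)$.

By \eqref{eq:K0},
\begin{equation}\label{eq:params}
c_0^2(\delta/5)^{2r}\Delta_n(\tau)\leqslant\gamma^2\leqslant\Delta_n(\tau),\qquad x_0\ell\leqslant\delta,\qquad\gamma^2x_0\ell\leqslant\delta\bar\tau .
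\end{equation}
Since $L\leqslant3\ell$, it follows that $x_0\leqslant a/2$.

Let $z_0,\dots,z_L$ be the extremal points of the Chebyshev polynomial $\mathsf{T}_L$, transported to $[a,b]$. Let $\Lambda_0,\dots,\Lambda_L$ be their Lagrange polynomials. As $x_0<a$, the numbers $\Lambda_i(x_0)$ alternate in sign, and so
\[
\sum_i|\Lambda_i(x_0)|=\mathsf{T}_L\Big(\frac{b+a-2x_0}{b-a}\Big)\leqslant\Big(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\Big)^L=\Big(\frac{2L+1}{2L-1}\Big)^L\leqslant3 .
\]
Writing $[x]$ for the unit mass at $x$, define a signed measure $\nu=\nu_+-\nu_-$ by
\[
\nu=\tfrac14\Big\{[x_0]-\sum_i(x_0/z_i)^2\Lambda_i(x_0)\,[z_i]\Big\}\quad\text{if }\tau\geqslant n^{-1/2},\qquad \nu=\tfrac14[x_0]\quad\text{otherwise}.
\]
In both cases
\begin{equation}\label{eq:nu}
\int\mathrm{d}|\nu|\leqslant\tfrac12,\qquad\int x\,\mathrm{d}|\nu|\leqslant x_0,\qquad\int x^2\,\mathrm{d}|\nu|\leqslant x_0^2,\qquad\int x\,\mathrm{d}\nu_-\leqslant x_0^2/a .
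\end{equation}
In the first case, moreover, $\int x^2P(x)\,\mathrm{d}\nu=0$ for every polynomial $P$ of degree at most $L$.

Each point $u_j$, $j\geqslant1$, independently receives a rate $\lambda_j\geqslant0$ and is declared active or inactive. If it is active, $f(u_j)=\pm\gamma$ with a fair random sign. If it is inactive, $f(u_j)=0$.
\begin{itemize}
\item Under prior $1$, the sub--probability law of the rate is $\nu_+$ for active points and $\nu_-$ for inactive points. Under prior $0$, the roles of $\nu_+$ and $\nu_-$ are exchanged.
\item Under both priors, with further probability $x_0/b\leqslant1/2$, the point is inactive and has rate $b$.
\item With the remaining probability, the point is inactive and has rate $0$.
\end{itemize}
Put $W=\sum_j\lambda_j$ and $G=\sum_j(\lambda_j/W)[u_j]$. Let $Y\in\{-1,1\}$ have conditional mean $f(X)$.

\subsubsection{Separation of the hypotheses}

By \eqref{eq:nu}, $x_0\leqslant\Exp\lambda_j\leqslant2x_0$ and $\Var\lambda_j\leqslant2bx_0$. So with probability $1-O(\log n/n)$,
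\[
2n\leqslant Kx_0/2\leqslant W\leqslant3Kx_0 .
\]
Under prior $1$, at least $K/8$ points are active with rate $x_0$, with probability $1-O(1/n)$. On these events $\dd\geqslant\gamma^2/24$.

Let $\tau_1=\min(\tau,\gamma^2/48)$. Under prior $0$, if $\tau<n^{-1/2}$, then $\dd=0$. Otherwise Markov's inequality, \eqref{eq:nu} and \eqref{eq:params} show that, with probability at least $1-\eta-o(1)$,
\[
\dd\leqslant\frac{2\gamma^2x_0}{a\eta}\leqslant\frac{384\,\gamma^2x_0\ell}{\eta}\leqslant\frac{384\,\delta}{\eta}\min(\tau,\gamma^2)\leqslant\tau_1 ,
\]
provided $\delta$ is small.

Now replace $G$ by $\frac12(G+[u_0])$, and set $f(u_0)=\sqrt{2\tau-\tau_1}$. This is allowed when $\tau\leqslant\tau_0=c_0^2/2$. On the events above, the new distance is at most $\tau$ under prior $0$, and at least $\tau+\gamma^2/96$ under prior $1$.

\subsubsection{Control of the $\chi^2$ divergence}

Consider the experiment that records, at each $u_j$ with $j\geqslant1$, independent Poisson numbers of responses $\pm1$, with means $\lambda_j(1\pm f(u_j))/2$. Let $P_{x,v}$ be the law of this pair of counts for rate $x$ and value $v$. Let $\Pi_0$ and $\Pi_1$ be its marginal laws under the two priors. Then
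\[
\Pi_1-\Pi_0=\int\big(\tfrac12P_{x,\gamma}+\tfrac12P_{x,-\gamma}-P_{x,0}\big)\,\mathrm{d}\nu(x),\qquad\Pi_0\geqslant\frac{x_0}{b}P_{b,0}.
\]
Summing over the counts gives
\[
\sum\frac{P_{x,v}P_{x',v'}}{P_{b,0}}=\exp\Big\{\frac{(x-b)(x'-b)+xx'vv'}{b}\Big\}.
\]
Consequently
\begin{align*}
\frac{x_0}{b}\,\chi^2(\Pi_1,\Pi_0)&\leqslant\iint\mathrm{e}^{(x-b)(x'-b)/b}\big\{\cosh(\gamma^2xx'/b)-1\big\}\,\mathrm{d}\nu(x)\,\mathrm{d}\nu(x')\\
&=\sum_{i\geqslant1,\,j\geqslant0}\frac{\gamma^{4i}}{(2i)!\,j!\,b^{2i+j}}\Big(\int x^{2i}(x-b)^j\,\mathrm{d}\nu\Big)^2 .
\end{align*}
By \eqref{eq:nu}, each integral is at most $x_0^2b^{2i+j-2}$ in absolute value. If $\tau\geqslant n^{-1/2}$, it vanishes for $2i+j\leqslant L+2$. The series is then at most
\[
\gamma^4x_0^4b^{-4}\sum_{h>L}\frac{(2b)^h}{h!}\leqslant\gamma^4x_0^4b^{-4}\sum_{h>L}(\mathrm{e}/8)^h\leqslant\gamma^4x_0^4b^{-4}\mathrm{e}^{-L}.
\]
If $\tau<n^{-1/2}$, then $L=2$, and the same bound holds up to an absolute constant. Since $\mathrm{e}^{-L}\leqslant1/(n\bar\tau^2)$, \eqref{eq:params} gives
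\[
K\chi^2(\Pi_1,\Pi_0)\leqslant Cn(\gamma^2x_0)^2\mathrm{e}^{-L}\leqslant C\delta^2 ,
\]
with $C$ absolute. For $\delta$ small, the total variation distance between $\Pi_0^{\otimes K}$ and $\Pi_1^{\otimes K}$ is therefore at most $\eta$.

\subsubsection{Conclusion}

When $W\geqslant2n$, the Poisson experiment has at least $n$ observations with probability at least $1-2/n$. Given their number, and in random order, they form an independent sample with the original design $G$. Keep the first $n$, and replace each one, with probability $1/2$, by a fresh observation at $u_0$. This produces a sample of size $n$ from the modified law, by a rule that is the same under both priors.

Suppose that a test had errors $\alpha$ and $\beta$ at separation $\gamma^2/96$. It would distinguish $\Pi_0^{\otimes K}$ from $\Pi_1^{\otimes K}$ with total error at most $\alpha+\beta+\eta+o(1)=1-2\eta+o(1)$, uniformly in $\tau$. But the total error is at least $1-\eta$, a contradiction for large $n$. By \eqref{eq:params}, $\gamma^2\gtrsim\Delta_n(\tau)$. \qed

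\subsection{Proof of Corollary~\ref{cor:estim}}

Let $s<d/4$. For $\tau=1$ we have $K_0=n\ell$ and $\Delta_n(1)\asymp\varepsilon_n$. With the pair $(m,0)$ chosen in Section~\ref{sec:proofupper}, the upper bounds follow from \eqref{eq:caseB} and Theorem~\ref{teo:power}(a),(c). If $s\geqslant d/4$, then $\cH^s(R)\subset\cH^{d/4}(CR)$. For $k=(1,0)$, Lemma~\ref{lem:approx} gives $\Bias_k\lesssim n^{-1/2}$, and Theorem~\ref{teo:power} applies again.

For the lower bound $n^{-1/2}$, compare binary responses with two constant means, $c_0/2$ and $c_0/2+c\,n^{-1/2}$. When $s<d/4$, an estimator with error much smaller than $\Delta_n(\tau_0)\asymp(n\log n)^{-2s/d}$ would give a test contradicting Theorem~\ref{teo:lower}.

Finally, $\Exp\Var(Y\,|\,X)=\Exp Y^2-\dd$. If $|Y|\leqslant1$, the first term is estimable at rate $n^{-1/2}$. In both lower bounds it equals one. \qed

\subsection{Proof of Lemma~\ref{lem:group}}\label{sec:group}

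Since $N\geqslant64m$, we have $q\leqslant\frac98\sqrt{N/m}$. Hence
\begin{equation}\label{eq:Lq}
L\geqslant3,\qquad L^2\geqslant Nm/10,\qquad L/q\leqslant m/2,\qquad\#I\geqslant N/2 .
\end{equation}

\subsubsection{The filter}

For $u\in[0,1]$, write $u=4\sin^2x$ with $0\leqslant x\leqslant\pi/6$. Define
\[
c_t(u)=\frac{\cos((2t+1)x)}{\cos x},\qquad s_t(u)=\frac{\sin(2tx)}{\sin(2x)}.
\]
These are the polynomials that solve $y_{t+1}=(2-u)y_t-y_{t-1}$, with $c_{-1}=c_0=1$, $s_0=0$ and $s_1=1$. They satisfy
\begin{equation}\label{eq:cs}
c_t^2\leqslant4/3,\qquad u\,s_t^2\leqslant4/3,\qquad|s_t|\leqslant t .
\end{equation}
Let $p=\sum_{t<L}\pi_tc_t$ and $v_k=\sum_{k<t<L}\pi_ts_{t-k}$. We claim that, on $[0,1]$,
\begin{equation}\label{eq:filter}
0\leqslant p(u)\leqslant\frac1{1+L^2u/120},\qquad u\,v_k(u)^2\leqslant24\min\big\{p(u),\,6(1-p(u))\big\}.
\end{equation}
By continuity we may assume $x>0$. Induction on $l$ gives $\sum_{t<l}(2l-2t-1)c_t=\sin^2(lx)/\sin^2x$. Summing over $l\leqslant L$,
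\[
p(u)=\frac1S\sum_{l=1}^Ll^2F_l,\qquad F_l=\frac{\sin^2(lx)}{l^2\sin^2x}\in[0,1].
\]

\emph{Upper bound for $p$.} Put $y=L^2u$. As $S\geqslant L^3/3$, we have $p\leqslant12/y$. Next we show that
\begin{equation}\label{eq:csc}
l^2\csc^2(lx)\geqslant\csc^2x+(l^2-1)/3 .
\end{equation}
If $lx\geqslant\pi$, this holds because $\csc^2x\leqslant l^2/4$. If $lx<\pi$, use the identity $l^2\csc^2(lx)=\sum_{j=0}^{l-1}\csc^2(x+j\pi/l)$. The sum over $j\geqslant1$ is even and convex on $(-\pi/l,\pi/l)$, and equals $(l^2-1)/3$ at zero. This proves \eqref{eq:csc}.

For $l>L/2$, \eqref{eq:csc} gives $F_l\leqslant1/(1+y/48)$. These values of $l$ carry at least half of the weight, so $1-p\geqslant y/(96+2y)$. Use this bound for $y\leqslant24$, and $p\leqslant12/y$ for $y>24$. In both cases $1-p\geqslant y/(120+y)$, which is the first claim in \eqref{eq:filter}.

\emph{Bounds for $v_k$.} By \eqref{eq:cs}, $uv_k^2\leqslant\min(y,4/3)\leqslant144(1-p)$. It remains to prove $uv_k^2\leqslant24p$.

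If $Lx\leqslant\pi/2$, every $F_l$ is at least $4/\pi^2$, and so $24p\geqslant4/3$. If $Lx>\pi/2$, then $\sin x\geqslant3x/\pi>3/(2L)$, and
\[
\sum_{l=1}^L\sin^2(lx)\geqslant\frac L2-\frac1{2\sin x}\geqslant\frac L6,\qquad\text{so}\qquad p\geqslant\frac{L}{6S\sin^2x}.
\]
The weights $\pi_t$ decrease, and the partial sums of $\sin(2jx)$ are bounded by $1/\sin x$. Summation by parts gives
\[
uv_k^2=\frac{1}{\cos^2x}\Big\{\sum_{k<t<L}\pi_t\sin\big(2(t-k)x\big)\Big\}^2\leqslant\frac43\,\frac{L^4}{S^2\sin^2x}\leqslant\frac{4L}{S\sin^2x}\leqslant24p .
\]
This completes the proof of \eqref{eq:filter}.

\subsubsection{The mean}

Let $\Phi\theta=\theta^\top\varphi\in\mathsf{L}^2(G)$, and put $\Sigma=\Phi^*\Phi$ and $H=\Phi\Phi^*$. Both operators have spectrum in $[0,1]$, because $|\varphi|\leqslant1$. The recursion \eqref{eq:wave} reads
\[
\theta_{t+1}=(2-\Sigma)\theta_t-\theta_{t-1}+\Phi^*f+\xi_t ,
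\]
where the $\xi_t$ are martingale differences. Let $e_t=\Exp(Y-\theta_t^\top\varphi(X))^2$, with $(X,Y)$ independent of the sample. Then $\Exp|\xi_t|^2\leqslant e_t/q$. Solving the recursion gives
\begin{equation}\label{eq:solve}
f-\Phi\,\Exp\theta_t=c_t(H)f,\qquad\theta_t-\Exp\theta_t=\sum_{k<t}s_{t-k}(\Sigma)\,\xi_k .
\end{equation}
Since $\Exp(T\,|\,\bar\theta)=\langle f,\Phi\bar\theta\rangle$, it follows that
\[
B=\langle f,p(H)f\rangle\geqslant0,\qquad A=\langle f,(1-p(H))f\rangle\geqslant0 .
\]
With $\lambda=120/L^2$, the first bound in \eqref{eq:filter} gives
\[
B\leqslant\langle f,(1+H/\lambda)^{-1}f\rangle=\min_\theta\big\{\|f-\Phi\theta\|^2+\lambda|\theta|^2\big\}.
\]
By \eqref{eq:Lq}, $\lambda\leqslant1200/(Nm)$. This proves the bound on $B$.

\subsubsection{The variance}

By \eqref{eq:model}, $\Exp(Y-f(X))^2\leqslant1-\|f\|^2$. Together with \eqref{eq:cs} and \eqref{eq:solve}, this yields
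\[
e_t=\Exp(Y-f(X))^2+\|c_t(H)f\|^2+\sum_{k<t}\Exp\big[\xi_k^\top\Sigma\,s_{t-k}(\Sigma)^2\xi_k\big]\leqslant\frac43+\frac4{3q}\sum_{k<t}e_k .
\]
By induction and \eqref{eq:Lq},
\[
e_t\leqslant\frac43\Big(1+\frac4{3q}\Big)^t\leqslant\frac43\,\mathrm{e}^{2m/3}.
\]
Using \eqref{eq:model} again, and then Minkowski's inequality,
\[
\Exp\Var(T\,|\,\bar\theta)\leqslant\frac2N\,\Exp\|\Phi\bar\theta\|^2\leqslant\frac2N\Big(1+\max_t\sqrt{e_t}\Big)^2\leqslant\frac{10\,\mathrm{e}^{m}}{N}.
\]
Finally, \eqref{eq:solve} gives $\Exp(T\,|\,\bar\theta)-A=\sum_k\xi_k^\top v_k(\Sigma)\Phi^*f$. By the second bound in \eqref{eq:filter},
\[
|v_k(\Sigma)\Phi^*f|^2=\langle f,Hv_k(H)^2f\rangle\leqslant24\min(B,6A).
\]
Therefore
\[
\Var\Exp(T\,|\,\bar\theta)\leqslant24\min(B,6A)\,\frac Lq\,\max_te_t\leqslant16\,m\,\mathrm{e}^{2m/3}\min(B,6A)\leqslant18\,\mathrm{e}^m\min(B,6A).
\]
Adding the two contributions proves the lemma. \qed

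\end{document}
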